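\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PN}{\mathbb P_N}
\newcommand{\q}{\boldsymbol q}
\newcommand{\BV}{\mathrm{BV}}

\title{Identification and two-sample homogeneity tests with nonignorable refusals using callback data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Callback methods adjust for nonignorable nonresponse by extrapolating from early and late respondents. Many cases, however, end in a final refusal, and refusers need not resemble late respondents. We study a multinomial logistic callback model in which the outcome acts on the odds of interview and the odds of refusal through two unknown functions, each common to all attempts. No refuser's outcome is observed, and no instrument or covariate is used. Within the model with bounded log-odds, we prove that for every outcome distribution and every such pair of functions, four attempts identify all parameters for almost all values of the attempt effects. The number four is sharp, since with three attempts identification fails on an open set of parameters. Given a bound on the size and total variation of the log-odds, we construct a homogeneity test that has the correct level at every sample size. With at least four attempts and almost all attempt effects, it detects differences of order $N^{-1/2}$ in Kolmogorov distance, and a second test statistic has a chi-square null limit.
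\end{abstract}

\noindent\textbf{Keywords:} Callback data; Competing risks; Final refusal; Nonignorable unit nonresponse; Nonparametric identification

\section{Introduction}

Whether two populations share an outcome distribution is among the most common questions put to survey data. It is hard to answer when participation depends on the outcome, because respondents can then differ across populations that are in fact identical. Callback data, which record the attempt at which each case was resolved, offer a remedy that needs no measurement on the nonrespondents.

The standard model is due to Alho \cite{Alho}. A unit that has not yet responded does so at the next attempt with a logistic probability, whose intercept varies with the attempt and whose dependence on the outcome does not. Inference under this model was developed in \cite{QF,KI,Guan,Wang1}. Miao et al.\ \cite{Miao} proved that two attempts identify the outcome distribution when the outcome effect is an unknown function, and Li et al.\ \cite{Li} allowed missing covariates by using census data. Wang et al.\ \cite{Wang2} combined Alho's model with a density ratio model to obtain an empirical likelihood ratio test of homogeneity. They named misspecification of the callback model as an open concern.

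These models describe one kind of nonrespondent, namely a unit that one more attempt might have converted. For example, the application in \cite{Wang2} codes all nonrespondents, 41.9\% of the sample, in this way. In practice many cases are closed early by a final refusal, and the reasons for refusing need not be related to the reasons for being hard to reach. This is the classical objection to callback adjustment, framed by Lin and Schaeffer \cite{LS} as the contrast between a continuum of resistance and distinct classes of nonparticipants. Section~\ref{sec:setup} shows that refusals can produce a spurious difference between two populations while Alho's model fits exactly.

Refusals do appear in earlier models. Drew and Fuller \cite{DF} included a fraction of hard-core nonrespondents. Biemer et al.\ \cite{Biemer} fitted callback likelihoods for categorical variables that distinguish refusal from noncontact. Durrant et al.\ \cite{Durrant} used multinomial logistic models for call outcomes given observed covariates. Identification results for competing risks \cite{HH,AV} rely on regressors that are observed whatever the cause of exit. To our knowledge, it has not been shown that callback data identify an unrestricted outcome distribution when refusal depends on the outcome through an unknown function.

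In this paper we show that they do so generically, provided the outcome effects on interview and on refusal are each stable across attempts. Refusers are never interviewed, but their departure changes the composition of the cases that remain open, and later interviews reveal that change. When the balance between refusals and interviews varies over the attempts, the two sources of depletion can be separated.

We make three contributions. First, with bounded log-odds, four attempts identify the model for almost all attempt effects, whereas three do not. We also give an explicit sufficient condition that needs no boundedness. Second, under a bound on variation and again for almost all attempt effects, the outcome distribution is a locally Lipschitz function of the observed law. It can therefore be estimated at the root-$N$ rate. Third, under the same bound, we obtain a finite-sample omnibus test and an asymptotically chi-square test of homogeneity. Neither needs a parametric outcome effect or a density ratio model.

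Section~2 introduces the model and states the identification and stability results. Section~3 develops the two tests, and Section~4 discusses limitations. All proofs are in the Appendix.

\section{Problem Setup and Identification}

\subsection{Problem setup}\label{sec:setup}

We begin with one population. Let the real-valued outcome $Y$ have distribution $F$, and let $m\ge2$ be the maximum number of attempts. At attempt $k$, an open case with $Y=y$ is interviewed, refuses finally, or stays open, with respective probabilities
\begin{equation}\label{model}
\frac{a_ku(y)}{\ell_k(y)},\qquad \frac{a_k\lambda_kv(y)}{\ell_k(y)},\qquad \frac1{\ell_k(y)},
\qquad\text{where }\ \ell_k=1+a_k(u+\lambda_kv).
\end{equation}
Here $u$ and $v$ are unknown positive measurable functions, and $a_k$ and $\lambda_k$ are unknown positive constants. We fix the scales of $u$ and $v$ by setting $a_1=\lambda_1=1$. Thus $\lambda_k$ measures the odds of refusal against interview at attempt $k$, relative to the first attempt. Write
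\[
\eta=(a_2,\lambda_2,\dots,a_m,\lambda_m)\in(0,\infty)^{2m-2}
\]
for the \emph{attempt effects}, and $\vartheta=(F,u,v,\eta)$ for the full parameter. Formally setting $v=0$ gives the model of \cite{Miao}, applied to all attempts. Taking in addition $\log u$ linear in a known basis gives that of \cite{Alho,Wang2}.

Let $D$ be the attempt at which a case is closed, with $D=m+1$ if it never is. Let $\Delta=1$ if the unit is interviewed and $\Delta=0$ otherwise. We observe $N$ independent copies of $O=(D,\Delta,\Delta Y)$, whose law is denoted by $P_\vartheta$.

For a function $h$ and a measure $\mu$, let $h\mu$ be the measure with density $h$ with respect to $\mu$. Define
\begin{equation}\label{RG}
R_1=F,\qquad R_{k+1}=\ell_k^{-1}R_k,\qquad G_k=a_kuR_{k+1},\qquad r_k=a_k\lambda_k\int v\,dR_{k+1}.
\end{equation}
Then $R_k$ and $G_k$ are the subdistributions of $Y$ among cases open before attempt $k$ and cases interviewed at attempt $k$, and $r_k$ is the probability of refusal at attempt $k$. The observed law consists of the $G_k$, the $r_k$ and the masses $S_k=R_k(\R)$. We write $\E_k$ for expectation under $R_k/S_k$. Functions that agree $F$-almost everywhere are regarded as equal, and
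\[
\mathcal H=\operatorname{span}\{1,u,v\}.
\]

In the two-sample problem, population $i=0,1$ has its own parameter $\vartheta_i=(F_i,u_i,v_i,\eta_i)$ and contributes an independent sample of size $N_i$. The hypothesis of interest is
\[
H_0:F_0=F_1 .
\]
No relation between the two response mechanisms is assumed.

To see why refusals cannot be ignored, suppose that $u$ is nonconstant and $u+\lambda_2v$ is constant. Then $G_2$ is proportional to $G_1$. If every unit not interviewed in the first two attempts is coded as a nonrespondent, the data follow Alho's model exactly, with zero slope. The outcome distribution in that representation is proportional to $\{u/(1+u+v)\}F$, which differs from $F$. A second population with the same $F$ and constant $u,v$ is represented correctly. Any test that is consistent against this apparent alternative therefore rejects a true $H_0$ with probability tending to one.

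\subsection{Identification}

Our starting point is the following consequence of \eqref{RG}:
\begin{equation}\label{key}
\frac1{a_{k-1}}\frac{dG_{k-1}}{dG_k}-\frac1{a_k}=u+\lambda_kv,\qquad k=2,\dots,m,
\qquad\text{and}\qquad F=\frac{1+u+v}{u}\,G_1 .
\end{equation}
If $\eta$ were known, two different values of $\lambda_k$ would give $u$, $v$ and $F$. The difficulty is that $\eta$ must be recovered from the same data.

Call $\vartheta$ \emph{bounded} if $\log u$ and $\log v$ are bounded. It is \emph{identified} in a class of parameters if no other member of the class has the same observed law.

\begin{theorem}\label{thm:id}
Assume model \eqref{model}.
\begin{enumerate}
\item[(a)] Let $m\ge4$. Fix any $F$, and any $u,v$ with bounded logarithms. For Lebesgue-almost every $\eta$, the parameter $(F,u,v,\eta)$ is identified among all bounded parameters.
\item[(b)] Suppose that $1,u,v$ are linearly independent and that $\lambda_2,\dots,\lambda_{m-1}$ are not all equal. Suppose also that there are no real $\sigma,\tau,\kappa,\nu$ with $\sigma+\tau\lambda_k>0$ for $2\le k\le m$ and
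\begin{equation}\label{ric}
\frac{\lambda_{k+1}-\lambda_k}{a_k}=(\sigma+\tau\lambda_{k+1})(\kappa+\nu\lambda_k),\qquad k=2,\dots,m-1.
\end{equation}
Then $\vartheta$ is identified among all parameters, bounded or not. These conditions on $\eta$ hold whenever $m\ge5$ and $\lambda_2=\lambda_3\ne\lambda_4$. They hold for almost every $\eta$ when $m\ge6$.
\end{enumerate}
\end{theorem}

Three features of Theorem~\ref{thm:id} deserve comment. First, it recovers the outcome distribution of the refusers at each attempt, which is proportional to $vR_{k+1}$, although none of their outcomes is seen. Second, the identification is global, and only the true attempt effects are required to be generic. Part (a) covers binary, discrete and continuous outcomes, and it allows $u$ or $v$ to be constant. Its exceptional set may depend on $(F,u,v)$, whereas the conditions on $\eta$ in part (b) do not. Third, part (b) covers log-linear odds with distinct nonzero slopes for an unbounded outcome. The pattern $\lambda_2=\lambda_3\ne\lambda_4$ corresponds to repeating a protocol and then changing it.

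The next theorem shows that neither the fourth attempt nor the variation in $\lambda_k$ can be dispensed with.

\begin{theorem}\label{thm:neg}
\begin{enumerate}
\item[(a)] Let $\vartheta$ be bounded, let $F$ have infinite support, and suppose $\lambda_2=\dots=\lambda_m$, as is automatic when $m=2$. Then some bounded $\tilde\vartheta$ has $P_{\tilde\vartheta}=P_\vartheta$ and $\tilde F\ne F$.
\item[(b)] Let $m=3$ and let $Y$ be binary. The same conclusion holds for every $\vartheta$ in a nonempty open subset of the parameter space. In particular, Theorem~\ref{thm:id}(a) is false for $m=3$.
\end{enumerate}
\end{theorem}

In either case the null pair $(\vartheta,\vartheta)$ and the alternative $(\vartheta,\tilde\vartheta)$ generate the same data. No test has power above its level against that alternative.

\subsection{Stability}

Identification alone does not give a rate of estimation. For that we need its first-order counterpart. Consider the following linear system in functions $\dot u,\dot v\in\mathcal H$ and real numbers $e_3,\dots,e_{m+1},\dot\lambda_2,\dots,\dot\lambda_m$, with $e_2=0$:
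\begin{equation}\label{lin}
\begin{aligned}
&\frac{e_k-e_{k+1}}{a_k}+e_k(u+\lambda_kv)=\dot u+\lambda_k\dot v+\dot\lambda_kv\qquad(2\le k\le m),\\
&e_k=\E_k(\dot u/u)\quad(2\le k\le m+1),\qquad \E_2(\dot v-v\dot u/u)=0 .
\end{aligned}
\end{equation}
We call a bounded $\vartheta$ \emph{regular} if it is identified among bounded parameters, $\lambda_2,\dots,\lambda_m$ are not all equal, and \eqref{lin} has only the zero solution.

\begin{proposition}\label{prop:reg}
In the setting of Theorem~\ref{thm:id}(a), $\vartheta$ is regular for almost every $\eta$. Every bounded $\vartheta$ that meets the conditions of Theorem~\ref{thm:id}(b) is regular.
\end{proposition}

Let $\|h\|_{\BV}$ be the sum of $\sup|h|$ and the total variation of $h$. For $L>0$, let $\Theta_L$ be the set of parameters for which $\|\log u\|_{\BV}$, $\|\log v\|_{\BV}$ and all $|\log a_k|$ and $|\log\lambda_k|$ are at most $L$. This class allows jumps in $u$ and $v$ and leaves $F$ unrestricted.

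For a signed measure, put $\|\mu\|=\sup_y|\mu((-\infty,y])|$. Order the values of $O$ lexicographically, and let $d(P,P')$ be the largest absolute difference between the resulting distribution functions.

\begin{theorem}\label{thm:stab}
Let $\vartheta\in\Theta_L$ be regular. There are $\epsilon_0>0$ and $C<\infty$, depending on $\vartheta$ and $L$, such that
\[
\|F'-\tilde F\|+|\eta'-\tilde\eta|\le C\,d(P_{\vartheta'},P_{\tilde\vartheta})
\]
for all $\vartheta',\tilde\vartheta\in\Theta_L$ with $d(P_{\vartheta'},P_\vartheta)\le\epsilon_0$.
\end{theorem}

Let $\PN$ be the empirical law of the observations. The ordered sample space embeds in $\R$, so the Dvoretzky--Kiefer--Wolfowitz inequality with Massart's constant \cite{Massart} gives
\begin{equation}\label{dkw}
\Pr\{d(\PN,P_\vartheta)>t\}\le2\exp(-2Nt^2).
\end{equation}
Hence, at a regular $\vartheta\in\Theta_L$, any estimator that minimises $d(P_{\vartheta'},\PN)$ over $\Theta_L$ to within $N^{-1}$ satisfies $\|\hat F-F\|=O_p(N^{-1/2})$. This passage from a modulus of continuity to a rate is the usual minimum distance argument \cite{DL}.

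\section{Proposed Testing Procedures}

\subsection{An omnibus test with finite-sample level}

Put $c_i(\alpha)=\{\log(4/\alpha)/(2N_i)\}^{1/2}$, and let $\mathbb P_{i}$ be the empirical law of sample $i$. The omnibus test retains $H_0$ if there are $\tilde\vartheta_0,\tilde\vartheta_1\in\Theta_L$ with
\[
\tilde F_0=\tilde F_1\qquad\text{and}\qquad d(P_{\tilde\vartheta_i},\mathbb P_{i})\le c_i(\alpha),\quad i=0,1,
\]
and rejects otherwise.

\begin{theorem}\label{thm:omni}
\begin{enumerate}
\item[(a)] For all $N_0,N_1$ and all $\vartheta_0,\vartheta_1\in\Theta_L$ with $F_0=F_1$, the rejection probability is at most $\alpha$.
\item[(b)] Let $\vartheta_0^*,\vartheta_1^*\in\Theta_L$ be regular. There are $\epsilon_0>0$ and $C<\infty$, depending only on them and on $L$, with the following property. If $\vartheta_i\in\Theta_L$ and $d(P_{\vartheta_i},P_{\vartheta_i^*})\le\epsilon_0$ for $i=0,1$, and if for some $\gamma\in(0,1)$
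\[
\|F_0-F_1\|>C\sum_{i=0}^1\{c_i(\alpha)+c_i(\gamma)\},
\]
then the rejection probability is at least $1-\gamma$.
\end{enumerate}
\end{theorem}

Part (a) does not require identification, so the level also holds at exceptional attempt effects. Part (b) gives consistency against every regular alternative in $\Theta_L$. The detectable distance has order $\min(N_0,N_1)^{-1/2}$, as for the Kolmogorov--Smirnov test with complete data.

\subsection{A chi-square test}\label{sec:chi}

The omnibus test may be conservative, so we also give an asymptotically exact test. Let $\q(y)$ be a bounded measurable $q$-dimensional basis function. We estimate $\mu=\int\q\,dF$ separately in each sample, and suppress the sample index for now.

Let $p(y)$ be the vector with entries $p_k(y)=\Pr(D=k\mid\Delta=1,Y=y)$, $k\le m$. Under \eqref{model}, $p_k$ is proportional to $a_k/(\ell_1\cdots\ell_k)$. Choose a preliminary estimator $\hat\vartheta$ that minimises
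\[
\PN\Big[\Delta\sum_{k=1}^m\{I(D=k)-p'_k(Y)\}^2\Big]
\]
to within $N^{-1}$, over all $\vartheta'\in\Theta_L$ with $d(P_{\vartheta'},\PN)\le N^{-1/3}$. Denote the corresponding estimates by $\hat p$ and $\hat\eta$.

For a positive vector $p\in\R^m$, mimic \eqref{key} by setting
\[
X_k(p,\eta)=\frac{p_{k-1}}{a_{k-1}p_k}-\frac1{a_k},\qquad k=2,\dots,m.
\]
Let $U(p,\eta)$ and $V(p,\eta)$ be the least squares intercept and slope of the $X_k$ on the $\lambda_k$. Define $\phi(p,\eta)=p_1(1+U+V)/U$. Let $\psi(p,\eta)$ be the vector with the three blocks
\begin{equation}\label{psi}
\Big(\frac{p_k}{a_kU}\Big)_{k=1}^m,\qquad \frac{p_1V}{U},\qquad \Big(p_1(X_k-U-\lambda_kV)(1,U,V)\Big)_{k=2}^m ,
\end{equation}
and let $s(O)$ have the matching blocks $(I(D>k))_{k=1}^m$, $I(D=1,\Delta=0)$ and $0$. Writing $\partial_k=\partial/\partial p_k$, put
\[
K(O;p,\eta)=\Delta\,\q(Y)\,\partial_D\phi(p(Y),\eta),\qquad
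M(O;p,\eta)=\Delta\,\partial_D\psi(p(Y),\eta)-s(O).
\]
Since $\phi$ and $\psi$ are homogeneous of degree one in $p$, these derivatives incorporate the usual first-order correction for an estimated regression function \cite{Newey}. To remove the effect of estimating $\eta$, let
\[
\hat\Gamma=\PN\{\Delta\,\q(Y)\,\partial_\eta\phi(\hat p(Y),\hat\eta)\}\,\big[\PN\{\Delta\,\partial_\eta\psi(\hat p(Y),\hat\eta)\}\big]^+,
\]
where $J^+=(J^\top J)^{-1}J^\top$, and form the pseudo-observations
\[
\hat Z=K(O;\hat p,\hat\eta)-\hat\Gamma M(O;\hat p,\hat\eta).
\]
Let $\hat\mu_i$ and $\hat\Sigma_i$ be their sample mean and covariance in sample $i$. The test statistic is
\[
T_N=(\hat\mu_1-\hat\mu_0)^\top\big(\hat\Sigma_0/N_0+\hat\Sigma_1/N_1\big)^{-1}(\hat\mu_1-\hat\mu_0).
\]
We set $T_N=0$ if any step is undefined.

\begin{theorem}\label{thm:chi}
Let $\vartheta_0,\vartheta_1\in\Theta_L$ be regular, and let $\q$ be bounded with nonsingular covariance under $F_0$ and $F_1$. As $\min(N_0,N_1)\to\infty$,
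\[
N_i^{1/2}(\hat\mu_i-\mu_i)\stackrel d\to\mathcal N(0,\Sigma_i)\qquad\text{and}\qquad\hat\Sigma_i\stackrel p\to\Sigma_i,
\]
with $\Sigma_i$ nonsingular. Consequently $T_N\stackrel d\to\chi^2_q$ under $H_0$, and $T_N\stackrel p\to\infty$ if $\mu_0\ne\mu_1$.
\end{theorem}

The null limit is the one obtained in \cite{Wang2} for a parametric callback model without refusals. If a density ratio model $dF_1=\exp(\theta_0+\theta_1^\top\q)\,dF_0$ holds, then $\theta_1^\top(\mu_1-\mu_0)$ is the symmetrised Kullback--Leibler divergence of $F_0$ and $F_1$. Under the conditions of Theorem~\ref{thm:chi}, the test is therefore consistent against every alternative in that model.

\section{Concluding Remarks}

Callback adjustment does not have to treat refusers as very late respondents. In model \eqref{model} the two groups may differ in any direction, and with bounded log-odds four attempts generically recover both. Variation in the odds of refusal against interview is essential. This gives surveys a reason to record when each refusal occurs and to vary the protocol between attempts.

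Several limitations remain. The multinomial logistic form and the stability of $u$ and $v$ are assumptions. In particular, the data cannot verify that first-attempt refusals follow the same function $v$ as later ones. The constant in Theorem~\ref{thm:stab} is not uniform over the model, and Theorem~\ref{thm:neg}(a) indicates that precision will be poor when the $\lambda_k$ are nearly equal. Both tests require the bound $L$ and a nonconvex optimisation over $\Theta_L$. We have not developed an algorithm for it or studied numerical performance. Finally, we allow one type of terminal nonresponse. The number of attempts needed when several types have their own outcome effects is open.

\appendix
\section{Technical Details}

We use two standard facts. A real-analytic function on a connected open set that is not identically zero has a null zero set, and this set is countable in dimension one. A $C^1$ map from an open subset of $\R^n$ to $\R^n$ sends null sets to null sets. Probability statements are understood in the outer sense where needed.

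\subsection{Two lemmas}

\begin{lemma}\label{lem:eq}
Suppose $P_{\tilde\vartheta}=P_\vartheta$, and put $\zeta_k=a_{k-1}/\tilde a_{k-1}$ for $2\le k\le m+1$. Then $\zeta_2=1$ and
\begin{align}
&\zeta_k\E_k(u/\tilde u)=1,&&2\le k\le m+1,\label{count}\\
&A_k:=\frac{\zeta_k-\zeta_{k+1}}{a_k}+\zeta_k(u+\lambda_kv)=\tilde u+\tilde\lambda_k\tilde v,&&2\le k\le m.\label{line}
\end{align}
\end{lemma}

\begin{proof}
Both $F$ and $\tilde F$ have the same null sets as $G_1$. From $\tilde G_{k-1}=G_{k-1}$ we get $\tilde R_k=\zeta_k(u/\tilde u)R_k$, and $\tilde S_k=S_k$ gives \eqref{count}. Next, $\tilde R_k=\tilde\ell_k\tilde R_{k+1}$ gives
\[
\zeta_k\ell_k=\zeta_{k+1}\tilde\ell_k=\zeta_{k+1}+a_k(\tilde u+\tilde\lambda_k\tilde v),
\]
which is \eqref{line}.
\end{proof}

Thus the points $A_k\in\mathcal H$ lie on the line $\tilde u+\R\tilde v$.

\begin{lemma}\label{lem:end}
\begin{enumerate}
\item[(i)] If $x=\zeta u+sv$ is positive and $\zeta\E_k(u/x)=1$, then $s=0$.
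\item[(ii)] In the setting of Lemma~\ref{lem:eq}, $\tilde\vartheta=\vartheta$ if $\tilde u$ is proportional to $u$.
\item[(iii)] In that setting, $\tilde\vartheta=\vartheta$ also if, for some $n\le m$, we have $\zeta_2=\dots=\zeta_n$ and $\lambda_2,\dots,\lambda_{n-1}$ are not all equal.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $0=\E_k(1-\zeta u/x)=\E_k(sv/x)$, and $v/x>0$.

(ii) If $\tilde u=cu$, then \eqref{count} gives $\zeta_k=c$ for all $k$. Hence $c=1$, $\tilde a_k=a_k$ and $\tilde R_2=R_2$. By \eqref{line}, $\tilde\lambda_k\tilde v=\lambda_kv$ for $k\ge2$. Since $\int\tilde v\,dR_2=r_1=\int v\,dR_2$, we get $\tilde v=v$ and $\tilde\lambda_k=\lambda_k$. Now \eqref{key} gives $\tilde F=F$.

(iii) Here $A_k=u+\lambda_kv$ for $2\le k<n$. The lines $\tilde u+\R\tilde v$ and $u+\R v$ share two points, so $\tilde u=u+sv$ for some $s$. Apply (i) with $k=2$, and then (ii).
\end{proof}

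\subsection{Proof of Theorem~\ref{thm:id}}

\emph{Part (a).} We may assume that $\lambda_2,\lambda_3,\lambda_4$ are distinct. Suppose that a bounded $\tilde\vartheta\ne\vartheta$ has $P_{\tilde\vartheta}=P_\vartheta$. We show that $\eta$ lies in a null set depending only on $(F,u,v)$.

\medskip\noindent\emph{Step 1: reduction to finite dimension.}
If $A_2,A_3,A_4$ are not all equal, the line through them lies in $\mathcal H$, and so $\tilde u\in\mathcal H$. Suppose instead that $A_2=A_3=A_4$. There are three cases.

If $\dim\mathcal H=3$, comparing the coefficients of $u$ and $v$ gives $\lambda_2=\lambda_3$, which is excluded.

If $v$ is constant, then $\zeta_2=\zeta_3=\zeta_4$. For nonconstant $u$ this follows by comparing the coefficients of $u$. For constant $u$ it follows from \eqref{count}, because all the $\E_k$ coincide. Lemma~\ref{lem:end}(iii) then contradicts $\tilde\vartheta\ne\vartheta$.

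Otherwise $v$ is nonconstant and $u=\sigma+\tau v$ for some constants $\sigma,\tau$. Then $\zeta_k(\tau+\lambda_k)$ is the same for $k=2,3,4$. This common value is nonzero because the $\lambda_k$ are distinct. Hence $\zeta_k=(\tau+\lambda_2)/(\tau+\lambda_k)$ for these $k$, and $\zeta_3\ne\zeta_4$. The constant terms of $A_2=A_3$ give
\[
\frac{\zeta_2-\zeta_3}{a_2}+\sigma\zeta_2=\frac{\zeta_3-\zeta_4}{a_3}+\sigma\zeta_3 .
\]
This determines $a_3$ from $(a_2,\lambda_2,\lambda_3,\lambda_4)$, so $\eta$ lies in a null set.

We may therefore assume $\tilde u\in\mathcal H$. By Lemma~\ref{lem:end}(ii), $\dim\mathcal H\ge2$. Let
\[
\mathcal X=\Big\{x\in\mathcal H:\ \operatorname{ess\,inf}x>0,\ \int x\,dF=1\Big\}.
\]
This is an open convex subset of an affine space of dimension $\dim\mathcal H-1$. Let $x^*\in\mathcal X$ be the multiple of $u$. For $x\in\mathcal X$ define
\[
z_k=\frac1{\E_k(u/x)},\qquad W_k(x)=\frac{z_k-z_{k+1}}{a_k}+z_k(u+\lambda_kv)-x .
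\]
These are real-analytic in $(x,\eta)$, because the integrands extend boundedly and holomorphically to a complex neighbourhood of each point. Moreover, $z_k$ involves only the effects of attempts before $k$, and it lies between the essential bounds of $x/u$.

Write $\tilde u=cx$ with $x\in\mathcal X$. Then $x\ne x^*$ by Lemma~\ref{lem:end}(ii). Lemma~\ref{lem:eq} gives $\zeta_k=cz_k$ and $W_k(x)=\tilde\lambda_k\tilde v/c$. Thus $W_2(x),W_3(x),W_4(x)$ are nonzero and proportional.

\medskip\noindent\emph{Step 2: the case $\dim\mathcal H=3$.}
Write $x=x_0+x_1u+x_2v$. The coefficient of $u$ in $W_k$ is $z_k-x_1$. If $z_2=x_1$, proportionality gives $z_2=z_3=z_4$, and Lemma~\ref{lem:end}(iii) yields a contradiction. Hence $W_k=\rho_kW_2$ with $\rho_k=(z_k-x_1)/(z_2-x_1)$. Comparing the other coefficients gives
\begin{align}
\lambda_k&=\{x_2+\rho_k(z_2\lambda_2-x_2)\}/z_k,\qquad k=3,4,\label{lam}\\
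z_3-z_4&=a_3b,\qquad\text{where } b=x_0+\rho_3\{(z_2-z_3)/a_2-x_0\}.\label{a3}
\end{align}
If $b=0$, then $z_3=z_4$, and \eqref{lam} gives $\lambda_3=\lambda_4$. So $b\ne0$.

Let $\xi=(a_2,\lambda_2,x)$, a variable of dimension four. Both $b$ and the right side of \eqref{lam} for $k=3$ are functions of $\xi$ alone; call them $b(\xi)$ and $\Lambda_3(\xi)$. Let $\Xi$ be the open set on which $z_2\ne x_1$, $\Lambda_3>0$ and $b\ne0$. Substituting $\lambda_3=\Lambda_3(\xi)$ makes $z_4$ an analytic function $z_4(\xi,a_3)$ on $\Xi\times(0,\infty)$. The right side of \eqref{lam} for $k=4$ then becomes an analytic function $\Lambda_4(\xi,a_3)$.

For fixed $\xi\in\Xi$, the analytic function $a_3\mapsto z_3-z_4(\xi,a_3)-a_3b(\xi)$ is unbounded, since $z_4$ is bounded and $b\ne0$. It therefore has countably many zeros. By Fubini's theorem, \eqref{a3} defines a null subset of the five-dimensional set $\Xi\times(0,\infty)$. The image of this subset under
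\[
(\xi,a_3)\longmapsto\big(a_2,\lambda_2,a_3,\Lambda_3(\xi),\Lambda_4(\xi,a_3)\big)
\]
is null in $\R^5$, and it contains $(a_2,\lambda_2,a_3,\lambda_3,\lambda_4)$. Hence $\eta$ lies in a null set.

\medskip\noindent\emph{Step 3: the case $\dim\mathcal H=2$.}
Now $\mathcal X$ is an interval. In a fixed basis of $\mathcal H$, let $Q_k(x)=\det(W_2(x),W_k(x))$ for $k=3,4$. Then $\eta$ belongs to
\[
\mathcal B=\{\eta:\ Q_3(x)=Q_4(x)=0\text{ for some }x\ne x^*\text{ with }W_2(x)\ne0\}.
\]
This set is the projection of a $\sigma$-compact set, so it is Borel.

Fix $k\in\{3,4\}$, the effects of the attempts before $k$, and $x\ne x^*$ with $W_2(x)\ne0$. We claim that $Q_k(x)$ is not identically zero in $(a_k,\lambda_k)$. If it were, letting $a_k\to\infty$ would show that $z_k(u+\lambda v)-x\in\R W_2(x)$ for every $\lambda>0$. Then $\R W_2(x)=\R v$ and $x\in z_ku+\R v$. Lemma~\ref{lem:end}(i) would give $x=x^*$, which proves the claim.

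Now fix $(a_2,\lambda_2)$. Since $W_2(x^*)$ is a positive multiple of $v$, some $x'\ne x^*$ has $W_2(x')\ne0$. By the claim, $Q_3(x')\ne0$ for almost every $(a_3,\lambda_3)$. For such values, $Q_3$ has countably many zeros in $\mathcal X$. For each zero $x\ne x^*$ with $W_2(x)\ne0$, the claim gives $Q_4(x)\ne0$ for almost every $(a_4,\lambda_4)$. Fubini's theorem shows that $\mathcal B$ is null. This proves (a).

\medskip\noindent\emph{Part (b).} Let $P_{\tilde\vartheta}=P_\vartheta$. By Lemma~\ref{lem:end}(iii), it suffices to show that $\zeta_2,\dots,\zeta_m$ are equal. Suppose they are not.

Extend the three coordinate functionals of $\mathcal H$ linearly to $\operatorname{span}\{1,u,v,\tilde u,\tilde v\}$, and apply them to \eqref{line}. The sequences
\[
(\zeta_k),\qquad(\zeta_k\lambda_k),\qquad\big((\zeta_k-\zeta_{k+1})/a_k\big),\qquad 2\le k\le m,
\]
then lie in the span of $(1)$ and $(\tilde\lambda_k)$. Since $(\zeta_k)$ is nonconstant, this is also the span of $(1)$ and $(\zeta_k)$. Thus $\zeta_k\lambda_k=c+c'\zeta_k$ for some constants $c,c'$, and $c\ne0$ because $(\lambda_k)$ is nonconstant. It follows that $1/\zeta_k=\sigma+\tau\lambda_k>0$ with $\tau\ne0$.

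The third sequence is affine in $\zeta_k$, so it can be written as $\tau\zeta_k(\kappa+\nu\lambda_k)$. For $k\le m-1$ it also equals $\tau\zeta_k\zeta_{k+1}(\lambda_{k+1}-\lambda_k)/a_k$. Equating the two expressions gives \eqref{ric}, a contradiction.

It remains to verify the last two assertions. If $\lambda_2=\lambda_3$, then \eqref{ric} with $k=2$ forces $\kappa+\nu\lambda_3=0$, and \eqref{ric} with $k=3$ forces $\lambda_4=\lambda_3$. This proves the first. For the second, let $m\ge6$ and fix $a_2,a_3$ and distinct $\lambda_k$. Normalise $\sigma^2+\tau^2=1$. The equations for $k=2,3$ determine $(\kappa,\nu)$ smoothly from $(\sigma,\tau)$. Those for $k=4,5$ then confine $(1/a_4,1/a_5)$ to a smooth image of an arc, which is null in the plane. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}

\emph{Part (a).} Let $\lambda$ be the common value. Because $F$ has infinite support, there is a step function $h$, nonzero in $L^1(F)$, that satisfies the $m+1$ linear constraints
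\[
\E_kh=0\quad(2\le k\le m+1),\qquad \E_2\{h(u+\lambda v)\}=0 .
\]
For small $\epsilon>0$ put $z=1+\epsilon h$ and
\[
\tilde u=u/z,\qquad \tilde v=v+(u-\tilde u)/\lambda,\qquad\tilde\eta=\eta,\qquad \tilde F=(1+\tilde u+\tilde v)zR_2 .
\]
Then $\tilde F-F=\epsilon h(1+v+u/\lambda)R_2$ is nonzero and has total mass zero. So $\tilde\vartheta$ is a bounded parameter with $\tilde F\ne F$. For $k\ge2$ we have $\tilde\ell_k=\ell_k$, and hence $\tilde R_k=zR_k$. Therefore $\tilde G_k=G_k$ and $\tilde S_k=S_k$ for all $k$. The refusal probabilities $r_k=S_k-S_{k+1}-G_k(\R)$ also agree.

\medskip\noindent\emph{Part (b).} Identify measures on $\{0,1\}$ with vectors. Given an observed law with positive cells and a number $\omega>0$, put $w(y)=\omega^y$ and
\[
R_{k+1}=\frac{S_{k+1}\,wG_k}{\int w\,dG_k}\quad(k=1,2,3),\qquad t_k=\frac{R_k-R_{k+1}-G_k}{G_k}\quad(k=2,3).
\]
Suppose that $t_2$ and $t_3$ are positive and proportional. Let $t$ be the multiple of $t_2$ with $\int t\,dG_1=r_1$. Then
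\[
u=\frac{G_1}{R_2},\qquad v=ut,\qquad a_k=\frac{G_k}{uR_{k+1}},\qquad\lambda_k=\frac{t_k}t,\qquad F=R_2+(1+t)G_1
\]
defines a parameter, since $a_k$ and $\lambda_k$ do not depend on $y$. It satisfies \eqref{RG}, so it generates the given law.

Take
\[
G_1=(0.1,0.2),\quad G_2=\epsilon(1,1),\quad G_3=\epsilon(1,\tfrac12),\quad (S_2,S_3,S_4)=(0.45,0.045,0.005),
\]
so that $r_1=0.25$. With $\pi=\omega/(1+\omega)$, we have $R_k/R_{k+1}=(g_k,2g_k)$ for $k=2,3$, where
\[
g_2=\frac{10}{1+\pi},\qquad g_3=9\Big(1-\frac\pi2\Big),\qquad g_2-g_3=\frac{(3\pi-1)(3\pi-2)}{2(1+\pi)} .
\]
Both $g_k$ exceed one. As $\epsilon\to0$, uniformly for $\omega$ in compact subsets of $(0,\infty)$, the $t_k$ become positive and
\[
\frac{t_k(1)}{t_k(0)}\longrightarrow\omega\Big(2+\frac1{g_k-1}\Big).
\]
The difference between the limits for $k=2$ and $k=3$ changes sign at $\omega=1/2$ and at $\omega=2$. The corresponding limiting values of $F(\{1\})$ are $0.425+7/41\approx0.60$ and $0.56+11/49\approx0.78$.

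Choose short intervals around $1/2$ and $2$, and fix a sufficiently small $\epsilon$. The positivity of the $t_k$, the two sign changes and the separation of the values of $F(\{1\})$ then persist for all observed laws in an open neighbourhood of the chosen law. By the intermediate value theorem, each such law is generated by two parameters with different $F$. The preimage of this neighbourhood under the continuous map $\vartheta\mapsto P_\vartheta$ is the required open set. \qed

\subsection{Proof of Proposition~\ref{prop:reg}}

A solution of \eqref{lin} with $\dot u=0$ is zero. Indeed, all $e_k$ then vanish, so $\lambda_k\dot v=-\dot\lambda_kv$, and $\E_2\dot v=0$ forces $\dot v=0$ and $\dot\lambda_k=0$. By Theorem~\ref{thm:id}, it therefore suffices to show that every solution has $\dot u=0$.

For $\dot u\in\mathcal H$, put $e_k=\E_k(\dot u/u)$ and $B_k=(e_k-e_{k+1})/a_k+e_ku-\dot u$. For a solution of \eqref{lin} we have $B_k\in\lambda_k\dot v+\R v$. Hence $\dot u$ lies in the kernel of the linear map
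\[
\mathcal H\to\R\times(\mathcal H/\R v),\qquad \dot u\mapsto(e_2,\ \lambda_3B_2-\lambda_2B_3).
\]
The Gram determinant of this map is analytic in $\eta$ and extends continuously to $\lambda_2=0$. The first assertion follows once we show that the map is injective when $\lambda_2=0$.

In that case an element of the kernel has $e_2=0$ and $\dot u=-e_3/a_2+sv$ for some $s$. Since $R_2=(1+a_2u)R_3$, the equation $e_2=0$ reads
\[
0=e_3+a_2\E_3\dot u=a_2s\,\E_3v .
\]
Thus $s=0$ and $\dot u$ is constant. Finally, $\E_2(\dot u/u)=0$ gives $\dot u=0$.

For the second assertion, compare the coefficients of $u$ and of $1$ in \eqref{lin}. Both $e_k$ and $(e_k-e_{k+1})/a_k$ are affine in $\lambda_k$ for $2\le k\le m$. If the slope of $e_k$ were nonzero, \eqref{ric} would hold with $(\sigma,\tau)=(1,0)$. Hence $e_2=\dots=e_m=0$, and $\dot u+\lambda_k\dot v\in\R v$ for $2\le k\le m-1$. Two of these $\lambda_k$ differ, so $\dot u=sv$ for some $s$. Now $e_2=0$ gives $s=0$. \qed

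\subsection{Proofs of Theorems~\ref{thm:stab} and~\ref{thm:omni}}

A function of bounded variation is a difference of bounded monotone functions. Each of these is a constant plus an integral of indicators of half-lines. Since $|\mu(I)|\le2\|\mu\|$ for every interval $I$, it follows that
\begin{equation}\label{K1}
\|h\mu\|\le2\|h\|_{\BV}\|\mu\| .
\end{equation}
Together with dominated convergence, this gives
\begin{equation}\label{K2}
\|\mu_n-\mu\|\to0,\quad\sup_n\|h_n\|_{\BV}<\infty,\quad h_n\to h\ \ |\mu|\text{-a.e.}\quad\Longrightarrow\quad\|h_n\mu_n-h\mu\|\to0 .
\end{equation}
On $\Theta_L$, the functions $u,v,\ell_k$ and their reciprocals have uniformly bounded BV norms, as do their finite sums and products. Also, the differences between the $G_k$, the $r_k$ and the $S_k$ of two observed laws are bounded by a constant times their distance $d$.

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
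Suppose the theorem fails. Then there are $\vartheta'_n,\tilde\vartheta_n\in\Theta_L$ with $d(P_{\vartheta'_n},P_\vartheta)\to0$ and
\begin{equation}\label{contra}
\|F'_n-\tilde F_n\|+|\eta'_n-\tilde\eta_n|>n\epsilon_n,\qquad\text{where }\epsilon_n=d(P_{\vartheta'_n},P_{\tilde\vartheta_n}).
\end{equation}
The left side is bounded, so $\epsilon_n\to0$. We suppress $n$ and pass to subsequences freely.

\emph{Both sequences converge to $\vartheta$.} By Helly's selection theorem, $(u',v',\eta')$ converges pointwise to some $(u^\circ,v^\circ,\eta^\circ)$. By \eqref{key} and \eqref{K2}, $F'$ converges in $\|\cdot\|$ to the probability measure $F^\circ=\{(1+u^\circ+v^\circ)/u^\circ\}G_1$. Applying \eqref{K2} to \eqref{RG} shows that the bounded parameter $\vartheta^\circ$ has observed law $P_\vartheta$. Hence $\vartheta^\circ=\vartheta$. The same argument applies to $\tilde\vartheta$.

\emph{Normalisation.} Put $\zeta_k=a'_{k-1}/\tilde a_{k-1}$ and
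\[
\delta=\max_k\big\{|\zeta_k-1|,\ |\tilde\lambda_k-\lambda'_k|,\ \|(\tilde u-u')F'\|,\ \|(\tilde v-v')F'\|\big\}.
\]
We have
\begin{equation}\label{diff}
\frac1{\tilde u}-\frac1{u'}=-\frac{\tilde u-u'}{\tilde uu'},\qquad
\frac{\tilde v}{\tilde u}-\frac{v'}{u'}=\frac{\tilde v-v'}{\tilde u}-\frac{v'(\tilde u-u')}{\tilde uu'} .
\end{equation}
By \eqref{key}, \eqref{K1} and \eqref{diff}, the left side of \eqref{contra} is $O(\delta+\epsilon)$. Thus $\delta>0$ eventually, and $\epsilon/\delta\to0$. We may assume that
\[
(\zeta_k-1)/\delta\to e_k,\qquad(\tilde\lambda_k-\lambda'_k)/\delta\to\dot\lambda_k,
\]
where $e_2=0$.

\emph{Linearisation.} By \eqref{key}, $\tilde G_{k-1}/\tilde a_{k-1}=(1/\tilde a_k+\tilde u+\tilde\lambda_k\tilde v)\tilde G_k$. Replacing each $\tilde G_j$ by $G'_j$ causes an error of norm $O(\epsilon)$, by \eqref{K1}. Now use \eqref{key} for $\vartheta'$, and multiply by $dF'/dG'_k$, whose BV norm is bounded. This gives
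\begin{multline*}
(\tilde u-u')F'+\tilde\lambda_k(\tilde v-v')F'\\
=\Big\{\frac{\zeta_k-\zeta_{k+1}}{a'_k}+(\zeta_k-1)(u'+\lambda'_kv')-(\tilde\lambda_k-\lambda'_k)v'\Big\}F'+O(\epsilon).
\end{multline*}
After division by $\delta$, the right side converges by \eqref{K2} to a measure whose $F$-density lies in $\mathcal H$. Two of the limits $\lambda_k$ differ. Solving the corresponding two equations shows that
\[
(\tilde u-u')F'/\delta\to\dot uF,\qquad(\tilde v-v')F'/\delta\to\dot vF
\]
in $\|\cdot\|$, for some $\dot u,\dot v\in\mathcal H$. The limits satisfy the first line of \eqref{lin}.

In the same way, $\tilde S_k-S'_k=O(\epsilon)$ and $\tilde r_1-r'_1=O(\epsilon)$ give
\[
(\zeta_k-1)S'_k-\zeta_k\int\frac{\tilde u-u'}{\tilde u}\,dR'_k=O(\epsilon),\qquad
\int\Big(\frac{\tilde v}{\tilde u}-\frac{v'}{u'}\Big)dG'_1=O(\epsilon).
\]
Dividing by $\delta$ and using \eqref{K2} and \eqref{diff} yields the second line of \eqref{lin}. By the definition of $\delta$, the largest of $|e_k|$, $|\dot\lambda_k|$, $\|\dot uF\|$ and $\|\dot vF\|$ equals one. This contradicts regularity.
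\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:omni}]
By \eqref{dkw}, the inequalities $d(P_{\vartheta_i},\mathbb P_i)\le c_i(\alpha)$, $i=0,1$, hold together with probability at least $1-\alpha$. Under $H_0$ the true pair then meets the condition for retaining $H_0$. This proves (a).

For (b), take $\epsilon_0$ and $C$ so that Theorem~\ref{thm:stab} holds at both $\vartheta_0^*$ and $\vartheta_1^*$. With probability at least $1-\gamma$, we have $d(P_{\vartheta_i},\mathbb P_i)\le c_i(\gamma)$ for $i=0,1$. If the test retains $H_0$ on this event, some common $\tilde F$ satisfies $\|F_i-\tilde F\|\le C\{c_i(\alpha)+c_i(\gamma)\}$ for both $i$. This contradicts the assumed separation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:chi}}

Consider one sample. Put $P=P_\vartheta$ and $G=\sum_kG_k$, and let $\|\cdot\|_2$ be the $L^2(G)$ norm. We use two results from \cite[Example~19.11 and Lemma~19.24]{vdV}. A class of functions with bounded BV norm is Donsker. If $\hat f$ lies in a Donsker class and tends to $f$ in $L^2(P)$ in probability, then $(\PN-P)(\hat f-f)=o_p(N^{-1/2})$. The Donsker property of these bounded classes is preserved by finite sums and by multiplication by a fixed bounded function.

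\medskip\noindent\emph{Step 1: preliminary rates.}
By \eqref{dkw}, the true parameter is feasible with probability tending to one. Theorem~\ref{thm:stab} then gives $|\hat\eta-\eta|=O_p(N^{-1/3})$. Let $f_{p'}$ be the squared loss that defines $\hat\vartheta$. These losses form a Donsker class, and $P(f_{p'}-f_p)=\|p'-p\|_2^2$. Hence, with probability tending to one,
\[
\|\hat p-p\|_2^2\le N^{-1}+|(\PN-P)(f_{\hat p}-f_p)| .
\]
The right side is $O_p(N^{-1/2})$, so $\hat p$ is consistent. The second quoted result then improves the bound to $\|\hat p-p\|_2^2=o_p(N^{-1/2})$.

\medskip\noindent\emph{Step 2: the Jacobian has full column rank.}
Define
\[
\Phi(\eta')=\int\q(y)\,\phi(p(y),\eta')\,dG(y),\qquad\Psi(\eta')=\int\psi(p(y),\eta')\,dG(y)-Ps .
\]
By \eqref{key}, $U=u$ and $V=v$ at $\eta'=\eta$. Therefore $\Phi(\eta)=\mu$ and $\Psi(\eta)=0$. Let $J_\Phi$ and $J_\Psi$ be the Jacobians at $\eta$.

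Take a direction annihilated by $J_\Psi$. Let $e_k,\dot\lambda_k,\dot u,\dot v$ be the derivatives in that direction of $\zeta_k=a_{k-1}/a'_{k-1}$, $\lambda'_k$, $U$ and $V$. The function $X_k(p(\cdot),\eta')$ equals the expression $A_k$ in \eqref{line}, so $X_k$, $U$, $V$ and their derivatives lie in $\mathcal H$.

The residual $X_k-U-\lambda'_kV$ vanishes at $\eta$. The third block of \eqref{psi} therefore says that its derivative is orthogonal to $\mathcal H$ in $L^2(G_1)$, and so this derivative is zero. That is the first line of \eqref{lin}. The first two blocks of \eqref{psi} give the second line. By regularity the direction is zero.

Thus $\Gamma=J_\Phi J_\Psi^+$ is well defined and $J_\Phi=\Gamma J_\Psi$.

\medskip\noindent\emph{Step 3: expansion.}
For $\vartheta'\in\Theta_L$ with $\eta'$ near $\eta$, the entries of $p'(y)$ are uniformly bounded away from zero, and $U(p'(y),\eta')=u'(y)\ge e^{-L}$. Hence, when $\hat\eta$ is close to $\eta$, the points $(\hat p(y),\hat\eta)$, $(p(y),\hat\eta)$ and $(p(y),\eta)$ lie in a fixed compact subset of the open set on which $\phi$ and $\psi$ are smooth. On that compact set these functions and their first derivatives are Lipschitz. Their compositions with $\hat p$ therefore have bounded BV norm, so the random functions below lie in fixed Donsker classes.

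Euler's identity for homogeneous functions and Taylor's theorem give, uniformly on the compact set,
\[
\sum_kp_k\,\partial_k\psi(\hat p,\hat\eta)=\psi(\hat p,\hat\eta)+\sum_k(p_k-\hat p_k)\,\partial_k\psi(\hat p,\hat\eta)=\psi(p,\hat\eta)+O(|\hat p-p|^2).
\]
Taylor's theorem is applied to nearby points; for the others the bound follows from boundedness. Integrating against $G$ yields $PM(\cdot\,;\hat p,\hat\eta)=\Psi(\hat\eta)+o_p(N^{-1/2})$. The same argument applies to $K$ and $\Phi$. By Step~1 and the Donsker property,
\begin{align*}
\PN M(\cdot\,;\hat p,\hat\eta)&=\PN M(\cdot\,;p,\eta)+J_\Psi(\hat\eta-\eta)+o_p(N^{-1/2}),\\
\PN K(\cdot\,;\hat p,\hat\eta)&=\PN K(\cdot\,;p,\eta)+J_\Phi(\hat\eta-\eta)+o_p(N^{-1/2}).
\end{align*}
The first expression is $O_p(N^{-1/3})$. Also,
\[
\hat\Gamma-\Gamma=O_p\big(N^{-1/2}+\|\hat p-p\|_2+|\hat\eta-\eta|\big)=o_p(N^{-1/4}).
\]
Since $J_\Phi=\Gamma J_\Psi$, we conclude that
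\[
\hat\mu=\PN Z+o_p(N^{-1/2}),\qquad Z=K(O;p,\eta)-\Gamma M(O;p,\eta).
\]
The same bounds give $\PN|\hat Z-Z|^2\stackrel p\to0$, and so $\hat\Sigma\stackrel p\to\Sigma=\operatorname{Var}(Z)$.

Finally, Euler's identity and \eqref{RG} give $\E\{M(O;p,\eta)\mid Y\}=0$ and $\E\{K(O;p,\eta)\mid Y\}=\q(Y)$. Hence $\E Z=\mu$, and $\Sigma-\operatorname{Var}\{\q(Y)\}$ is positive semidefinite, so $\Sigma$ is nonsingular. The central limit theorem, the independence of the two samples and Slutsky's theorem complete the proof. \qed

\end{document}
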